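# A Conservation Law for Consensus Prediction in High-order Linear Multi-agent Systems on Balanced Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deadbeat prediction lets one of $n$ integrator agents of order $s$ compute the consensus vector from about $2sn$ of its own samples. This paper determines what can be known earlier, given exact samples and an initial disagreement of bounded Euclidean norm. On undirected networks of arbitrary size with nonzero Laplacian eigenvalues in $[\alpha,\beta]$, the worst-case uncertainty after $T$ steps is, up to constant factors, an explicit ellipsoid. Its volume shrinks at every step by exactly $\rho=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$. The minimax error over all predictors is of order $\rho^{T/s}$ times a power of $T$, so the optimal rate depends on neither the gains nor the sampling time. An analogous law holds for balanced digraphs under a norm bound. For $s\ge3$, one predictor reaches any fixed accuracy from bounded individual states in $O(\log n)$ steps on every undirected network that achieves consensus, and the optimal rate on this class is found. Such a guarantee is impossible for $s\le2$. On the same class, predicting an agent's whole future disagreement needs more than $s(n-3)$ steps in the worst case, even to constant accuracy.

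**Key words:** consensus prediction; high-order multi-agent systems; fundamental limits.

## 1 Introduction

In a multi-agent system (MAS) running a linear consensus protocol, the history of one agent carries information about the final agreement. Sundaram and Hadjicostis (2007) showed that a first-order agent can extract the exact consensus value from finitely many of its own states. Yuan et al. (2013) obtained it from a Hankel rank test, without knowledge of the graph.

Hu et al. (2023) extended this approach to the high-order protocol of Ren et al. (2007). Their minimal-time deadbeat consensus prediction (MDCP) returns both the consensus vector and the agent's future disagreement. It uses up to about $2sn$ samples and gives no guarantee before the Hankel matrix loses rank. For first-order agents, O'Clery et al. (2018) observed that truncated Hankel estimates can be accurate much earlier.

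Approximate consensus has mostly been studied as a design problem. For first-order agents, polynomial and Chebyshev filters are standard (Kokiopoulou & Frossard, 2009; Montijano et al., 2013). For order $s$ and eigenratio $\beta/\alpha$, Dai et al. (2022) proved that no constant gains give a convergence rate below $((\beta-\alpha)/(\beta+\alpha))^{1/s}$. Dai et al. (2023) found the optimal rate for $s=2$ with one memory tap. These results do not say how much an agent can infer by watching a given high-order protocol.

This paper answers that question with three contributions.

1. For undirected graphs with a spectral bound, and balanced digraphs with a norm bound, the optimal error ellipsoid is determined up to constant factors at every horizon (Theorem 1). The resulting rate is $\rho^{1/s}$ for all positive gains, including destabilizing ones (Theorem 2).
2. If it is known only that the graph is undirected and reaches consensus, a size-independent exponential rate exists exactly when $s\ge3$, and its optimal value is computed (Theorem 3). The mechanism is the scale fragility that Tegling et al. (2023) proved in continuous time: for $s\geq 3$, stability forces a spectral gap.
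3. On that class, prediction of the future disagreement still takes more than $s(n-3)$ steps (Theorem 4). Allowing a fixed error therefore cuts the first task of MDCP to logarithmic time when $s\ge3$, but saves at most a factor of about two on the second.

All lower bounds hold for nonlinear predictors that know the graph. The upper bounds use linear predictors that do not.

Section 2 formulates the problems and Section 3 solves them. Section 4 evaluates the results for the gains of Hu et al. (2023), and Section 5 concludes.

The notation is as follows. The Euclidean and spectral norms are $\|\cdot\|$, the closed unit ball of $\mathbb R^s$ is $\mathbb B$, and the standard basis is $e_1,\dots,e_s$. The matrix $C\in\mathbb R^{s\times s}$ has ones on its superdiagonal and zeros elsewhere. For a matrix polynomial $F(\lambda)=\sum F_j\lambda^j$, put $F(\mathcal L)=\sum F_j\otimes\mathcal L^j$. The part of a stacked vector $Y$ belonging to agent $i$ is $[Y]_i$. A matrix is Schur if its spectral radius is below one. The relation $a_T\asymp b_T$ means that $a_T/b_T$ stays between positive constants.

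## 2 Preliminaries and problem formulation

Consider $n$ agents on a digraph with nonnegative weights and Laplacian $\mathcal L$. As in Hu et al. (2023), the state $X_i=[x_i^{(1)},\dots,x_i^{(s)}]^\top$ obeys

$$X_i(k+1)=AX_i(k)-e_s\sum_{j=1}^n\mathcal L_{ij}f^\top X_j(k),\qquad A=I+\epsilon C. \tag{1}$$

Here $\epsilon>0$ is the sampling time, and the gain vector $f$ has positive entries. In their notation, $f=-\omega[c_0,\dots,c_{s-1}]^\top$. In stacked form,

$$X(k+1)=M(\mathcal L)X(k),\qquad M(\lambda)=A-\lambda e_sf^\top .$$

Direct calculation gives

$$\det(zI-M(\lambda))=(z-1)^s+\lambda b(z),\qquad b(z)=\sum_{l=1}^sf_l\epsilon^{s-l}(z-1)^{l-1}. \tag{2}$$

An eigenvalue $z$ has the eigenvector $[1,t,\dots,t^{s-1}]^\top$, where $t=(z-1)/\epsilon$. Since $b(1)>0$, distinct values of $\lambda$ give disjoint spectra.

**Assumption 1.** The graph has a spanning tree and is balanced, that is, $\mathbf 1^\top\mathcal L=0$.

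Write $\bar X=\frac1n\sum_jX_j(0)$ and $\delta=X(0)-\bar X\otimes\mathbf 1$.

**Assumption 2.** The initial disagreement satisfies $\|\delta\|\le1$.

No bound is placed on $\bar X$. The errors of the predictors below are linear in $\delta$, so other bounds on $\|\delta\|$ follow by scaling.

**Definition 1** *(Consensus and disagreement vectors).* The consensus vector is $\wp_c(k)=A^k\bar X$. The individual disagreement is $\wp_i(k)=X_i(k)-\wp_c(k)$.

**Definition 2** *(Record).* The record of agent $i$ at horizon $T$ is $X_i(0),\dots,X_i(T)$. By (1), it is equivalent to the first $T+s$ samples of $x_i^{(1)}$. A predictor is any function of the record, and may depend on $f$ and $\epsilon$. An initial state is *silent* if its record is zero.

**Definition 3** *(Network classes).* Let $0<\alpha<\beta$ and $\gamma=(\alpha+\beta)/2$, and let $\mathcal S=\{\lambda>0:M(\lambda)\text{ is Schur}\}$. The following classes contain graphs of all sizes that satisfy Assumption 1.

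- $\mathcal N_0$ consists of the digraphs with $\|(\gamma I-\mathcal L)x\|\le\frac{\beta-\alpha}2\|x\|$ for all $x\perp\mathbf 1$.
- $\mathcal N_1$ consists of the undirected graphs with nonzero eigenvalues in $[\alpha,\beta]$.
- $\mathcal N_*$ consists of the undirected graphs with nonzero eigenvalues in $\mathcal S$. These are the undirected graphs on which (1) reaches consensus from every initial state.

**Remark 1.** A silent state and its negative have the same record. On one of them, any predictor of a linear function of $X(0)$ errs by at least the magnitude of that function, even if the graph is known. This standard principle of optimal recovery (Micchelli & Rivlin, 1977) gives all the lower bounds below.

**Problem 1** *(Consensus prediction).* For each class $\mathcal N$, determine

$$\operatorname{err}_T(\mathcal N)=\inf_{\widehat X}\ \sup\|\widehat X-\bar X\|.$$

The infimum is over predictors. The supremum is over graphs in $\mathcal N$, agents, and initial states satisfying Assumption 2. Write $\operatorname{err}_T^{(\ell)}$ for the same quantity for the $\ell$-th component.

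**Problem 2** *(Individual disagreement prediction).* Determine how large $T$ must be to predict $\wp_i(k)$ for all $k>T$ to a fixed accuracy on $\mathcal N_*$.

## 3 Main technical result

The classes $\mathcal N_\eta$, $\eta\in\{0,1\}$, are treated together. Put

$$r=\frac{\beta-\alpha}{2(1+\eta)},\qquad\lambda(\zeta)=\gamma-r(\zeta+\eta\zeta^{-1}),\qquad\Gamma=\{\lambda(\zeta):|\zeta|=1\}.$$

Thus $\Gamma$ is a circle for $\eta=0$ and the interval $[\alpha,\beta]$ for $\eta=1$. In both cases $0\notin\Gamma$ and $\lambda(1/\rho)=0$, where

$$\rho=\frac{\beta-\alpha}{\beta+\alpha}\quad(\eta=0),\qquad\rho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\quad(\eta=1). \tag{3}$$

Let $V_T$ be the real span of the rows of $M(\lambda)^k$, $0\le k\le T$. The numbers $[\varphi(\mathcal L)X(0)]_i$, $\varphi\in V_T$, are exactly the linear functions of the record, with coefficients independent of the graph. Five lemmas prepare the theorems.

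**Lemma 1.** *Let $y_T(\lambda)=f^\top M(\lambda)^T\in V_T$. Then $V_{T+1}=V_T\oplus\mathbb R\,\lambda y_T$. Moreover,*

$$V_T=\{e_1^\top P(M(\lambda)):P\in\mathbb R[z],\ \deg P\le T+s-1\}. \tag{4}$$

*Proof:* The identity $M^{T+1}=AM^T-e_s\lambda y_T$ gives $V_{T+1}=V_T+\mathbb R\lambda y_T$. Elements of $V_T$ have degree at most $T$. The coefficient of $\lambda^{T+1}$ in $\lambda y_T$ is $(-f_s)^Tf^\top\ne0$, so the sum is direct.

Put $D(\lambda)=(M(\lambda)-I)/\epsilon$. Then $e_l^\top=e_1^\top D^{l-1}$ for $l\le s$. The polynomials $(z-1)^{l-1}z^k$ with $l\le s$ and $k\le T$ span those of degree at most $T+s-1$, which proves (4). ∎

The next lemma is the key step. It describes the record through the elementary Blaschke–Potapov factors familiar from paraunitary filter banks (Vaidyanathan, 1993).

**Lemma 2.** *There are unit vectors $v_0,v_1,\ldots\in\mathbb R^s$ such that, with*

$$B_k(\zeta)=I+(\zeta-1)v_kv_k^\top,\qquad\Theta_T=B_{T-1}\cdots B_0,\qquad\Theta_0=I,$$

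*a real polynomial row $\varphi$ lies in $V_T$ if and only if $\varphi(\lambda(\zeta))\Theta_T(\zeta)^{-1}$ is bounded as $\zeta\to\infty$.*

*Proof:* For $T=0$ both conditions say that $\varphi$ is constant. Suppose the claim holds for $T$. Then $y_T\Theta_T^{-1}$ has a finite real limit $u^\top$ at infinity, and

$$\lambda y_T\Theta_T^{-1}=-r\zeta u^\top+O(1).$$

Since $\lambda y_T\notin V_T$, one has $u\ne0$. Set $v_T=u/\|u\|$.

Right multiplication by $B_T^{-1}$ divides the component of a row along $v_T^\top$ by $\zeta$ and fixes the orthogonal components. Hence $\varphi\Theta_{T+1}^{-1}$ is bounded if and only if $\varphi\Theta_T^{-1}=a\zeta u^\top+O(1)$ for some real $a$. By the induction hypothesis, this means $\varphi+(a/r)\lambda y_T\in V_T$ for some $a$. By Lemma 1, that is equivalent to $\varphi\in V_{T+1}$. ∎

Note that $\Theta_T(\zeta)^{-1}=\Theta_T(1/\zeta)^\top$, and that $\Theta_T(\zeta)$ is unitary for $|\zeta|=1$. Define

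$$E_T=\Theta_T(1/\rho)^{-1}=B_0(\rho)\cdots B_{T-1}(\rho),\qquad\text{so that}\qquad\det E_T=\rho^T. \tag{5}$$

**Lemma 3.** *The formula $F_T(\lambda(\zeta))=\Theta_T(\zeta)+\eta\,\Theta_T(1/\zeta)$ defines a real matrix polynomial $F_T$ with rows in $V_T$. It satisfies $\|F_T\|\le1+\eta$ on $\Gamma$, and*

$$F_T(0)=(I+\eta E_T^\top E_T)E_T^{-1}. \tag{6}$$

*Proof:* For $\eta=0$, $\zeta$ is affine in $\lambda$. For $\eta=1$, each $\zeta^j+\zeta^{-j}$ is a polynomial in $\lambda(\zeta)$. So $F_T$ is a polynomial. The product

$$F_T\Theta_T^{-1}=I+\eta\,\Theta_T(1/\zeta)\Theta_T(1/\zeta)^\top$$

is bounded at infinity, so Lemma 2 applies to its rows. The norm bound follows from unitarity. Setting $\zeta=1/\rho$ gives (6). ∎

The following graphs use a special case of the eigenvector construction of Soules (1983).

**Lemma 4.** *Any numbers $\lambda_1>\dots>\lambda_{n-1}>0$ are the nonzero eigenvalues of a connected undirected graph with the following property. For all $\bar X,\xi_1,\dots,\xi_{n-1}\in\mathbb R^s$, there is an initial state with mean $\bar X$ such that*

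$$X_1(k)=A^k\bar X+\sum_jM(\lambda_j)^k\xi_j,\qquad\|\delta\|^2=\sum_jj(j+1)\|\xi_j\|^2. \tag{7}$$

*Proof:* Let $w_j=[1,\dots,1,-j,0,\dots,0]^\top$, with $j$ ones. These vectors are orthogonal to each other and to $\mathbf 1$, and $\|w_j\|^2=j(j+1)$.

The orthogonal projector $\Pi_j$ onto the span of $w_1,\dots,w_j$ is the Laplacian of the complete graph on agents $1,\dots,j+1$ with weights $1/(j+1)$. Put $\lambda_n=0$. Then $\mathcal L=\sum_j(\lambda_j-\lambda_{j+1})\Pi_j$ is a Laplacian with $\mathcal Lw_j=\lambda_jw_j$. Take $\delta=\sum_j\xi_j\otimes w_j$. ∎

**Lemma 5.** *Suppose $\mathcal S\ne\emptyset$. Then $\mathcal S$ is a finite union of bounded open intervals, and $\inf\mathcal S>0$ if and only if $s\ge3$. For $s\le2$, $\mathcal S=(0,\sup\mathcal S)$.*

*Proof:* The set is open and is described by finitely many polynomial inequalities, by the Jury test. It is bounded because $\operatorname{tr}M(\lambda)=s-\lambda f_s$.

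For $s\le2$, the real monic Schur polynomials of degree $s$ form an open convex set whose closure contains $(z-1)^s$. The last claim then follows from (2).

For $s\ge3$, substitute $z=1+\lambda^{1/s}x$ in (2) and divide by $\lambda$. As $\lambda\downarrow0$, the result tends to $x^s+b(1)$. This polynomial has a root with argument $\pi/s<\pi/2$. Hence $M(\lambda)$ has an eigenvalue with real part above one for all small $\lambda>0$. ∎

**Theorem 1** *(Conservation law).* *Consider the MAS (1) under Assumptions 1 and 2. Let $\eta\in\{0,1\}$ and $T\ge0$, and let $E_T$ be the matrix (5), of determinant $\rho^T$.*

*(a) On every graph in $\mathcal N_\eta$, the predictor*

$$\widehat X_i=F_T(0)^{-1}[F_T(\mathcal L)X(0)]_i \tag{8}$$

*satisfies $\widehat X_i-\bar X\in(1+\eta)E_T\mathbb B$.*

*(b) For every $n\ge4T+2$, there is a graph in $\mathcal N_\eta$ with $n$ agents on which every point of $\sqrt{(1-\rho^2)/2}\,E_T\mathbb B$ is the mean $\bar X$ of a silent initial state with $\|\delta\|\le1$.*

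*Proof:* There are three steps.

Step 1: *Bound the error of (8).* By Lemma 3, (8) is a function of the record. Since $\mathcal L\mathbf 1=0$, (6) gives

$$\widehat X_i-\bar X=E_T(I+\eta E_T^\top E_T)^{-1}[F_T(\mathcal L)\delta]_i .$$

The middle factor has norm at most one. It remains to show $\|F_T(\mathcal L)\delta\|\le1+\eta$.

For $\eta=1$ this follows from Lemma 3 and the spectral theorem. For $\eta=0$, $F_T(\mathcal L)$ is a product of factors

$$(I-v_kv_k^\top)\otimes I+v_kv_k^\top\otimes(\gamma I-\mathcal L)/r .$$

Each maps $\mathbb R^s\otimes\mathbf 1^\perp$ into itself with norm at most one. This proves (a).

Step 2: *Construct the graph and the initial state.* Index the agents by $\mathbb Z/n\mathbb Z$ and observe agent $0$. Let $Z$ be the cyclic shift, $(Zx)_j=x_{j+1}$, and take

$$\mathcal L=\alpha\left(I-\tfrac1n\mathbf 1\mathbf 1^\top\right)+r(I-Z)+\eta r(I-Z^{-1}).$$

This is a ring added to a complete graph. On $\mathbf 1^\perp$ it equals $\lambda(Z)$, so it belongs to $\mathcal N_\eta$.

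Define $q\in\mathbb R^n$ by $q_{-j}=\rho^j$ for $0\le j\le2T$. Give the other entries the common value that makes $q\perp\mathbf 1$. There are at least $2T+1$ of them, so by Cauchy–Schwarz their squares sum to at most $\sum_{j\le 2T}\rho^{2j}$. Hence $\|q\|^2\le2/(1-\rho^2)$.

For $\|\xi\|\le\sqrt{(1-\rho^2)/2}$, set

$$\bar X=E_T\xi,\qquad\delta=-\Theta_T(Z)^{-1}(\xi\otimes q).$$

The matrix $\Theta_T(Z)$ is orthogonal and preserves $\mathbb R^s\otimes\mathbf 1^\perp$. So $\delta$ is a disagreement vector with $\|\delta\|\le1$.

Step 3: *Check that the state is silent.* Let $\varphi\in V_T$. By Lemma 2 and a count of degrees,

$$\varphi(\lambda(\zeta))=h(\zeta)\Theta_T(\zeta),\qquad h(\zeta)=\sum_{j=0}^{2T}h_j\zeta^{-j}.$$

At $\zeta=1/\rho$ this gives $\varphi(0)\bar X=\sum_j\rho^jh_j\xi$. At $\zeta=Z$ it gives

$$[\varphi(\mathcal L)\delta]_0=-\sum_j(h_j\xi)(Z^{-j}q)_0=-\sum_j\rho^jh_j\xi .$$

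The two terms cancel. Thus $[\varphi(\mathcal L)X(0)]_0=0$ for every $\varphi\in V_T$, and the record is zero. ∎

Theorem 1 fixes the volume of the ellipsoid but not its shape. The next theorem shows that all $s$ axes shrink at the same exponential rate.

**Theorem 2** *(Gain-independent optimal rate).* *In the setting of Theorem 1, there is a matrix $\Lambda\in\operatorname{span}\{C,\dots,C^{s-1}\}$ such that*

$$E_T=\rho^{T/s}e^{-T\Lambda}R_T,\qquad\sup_T\left(\|R_T\|+\|R_T^{-1}\|\right)<\infty. \tag{9}$$

*Consequently, for some integers $0\le d_\ell\le s-\ell$ and all $T\ge1$,*

$$\operatorname{err}^{(\ell)}_T(\mathcal N_\eta)\asymp T^{d_\ell}\rho^{T/s},\qquad \operatorname{err}_T(\mathcal N_\eta)\asymp T^{\max_\ell d_\ell}\rho^{T/s}.$$

*The matrix $\Lambda$, the $d_\ell$ and the constants depend only on $f,\epsilon,\alpha,\beta,\eta$.*

*Proof:* Recall that $D(\lambda)=(M(\lambda)-I)/\epsilon$, so $D(0)=C$. For a real polynomial $P$, put

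$$\|P\|_\Gamma=\max_{\lambda\in\Gamma}\|P(D(\lambda))\|.$$

This is submultiplicative. It is a norm because the spectra of the matrices $D(\lambda)$ have infinite union. Let $P_T$ maximize $P(0)$ subject to $\deg P\le T$ and $\|P\|_\Gamma\le1$, and put $m_T=P_T(0)\ge1$. The constants $\kappa_j$ below do not depend on $T$.

Step 1: *Divide by the extremal polynomial.* By (2), $\mu=\max_\Gamma\|D(\lambda)^{-1}\|$ is finite. Let $Q$ be real with $\deg Q\le T$, and put $a_0=Q(0)/m_T$. Extremality gives $|a_0|\le\|Q\|_\Gamma$. Hence

$$Q(t)=a_0P_T(t)+tQ_1(t),\qquad\deg Q_1\le T,\quad\|Q_1\|_\Gamma\le2\mu\|Q\|_\Gamma .$$

Repeat this $s$ times and use $C^s=0$. The result is $Q(C)=\left(\sum_{j<s}a_jC^j\right)P_T(C)$ with $|a_j|\le(2\mu)^j\|Q\|_\Gamma$. Therefore

$$\|Q(C)P_T(C)^{-1}\|\le\kappa_1\|Q\|_\Gamma\qquad\text{whenever }\deg Q\le T. \tag{10}$$

Step 2: *Show that $m_T\asymp\rho^{-T/s}$.* The rows of $P_T(D(\lambda))$ lie in $V_T$. By Lemma 2, $P_T(D(\lambda(\zeta)))\Theta_T(\zeta)^{-1}$ is a polynomial in $1/\zeta$. Its norm is at most one on $|\zeta|=1$. The maximum principle at $\zeta=1/\rho$ shows that $H_T=P_T(C)E_T$ satisfies

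$$\|H_T\|\le1,\qquad\det H_T=m_T^s\rho^T\le1. \tag{11}$$

For the reverse bound, let $T\ge s-1$ and $T'=T-s+1$. By (4), each row $\varphi$ of $F_{T'}$ equals $e_1^\top Q(D)$ with $\deg Q\le T$. Row $l$ of $Q(D)$ is $\varphi D^{l-1}$, so Lemma 3 gives $\|Q\|_\Gamma\le\kappa_2$. By (10), each row of $F_{T'}(0)P_T(C)^{-1}$ has norm at most $\kappa_1\kappa_2$. Now (6) and Hadamard's inequality give

$$\rho^{-T'}m_T^{-s}\le\det F_{T'}(0)\,m_T^{-s}\le(\kappa_1\kappa_2)^s .$$

Thus $\det H_T$ is bounded away from zero, since the finitely many $T<s-1$ have $m_T\ge1$. Together with (11), this shows that $m_T\asymp\rho^{-T/s}$ and that $\|H_T^{-1}\|\le1/\det H_T$ is bounded.

Step 3: *Identify the shape.* Write $P_T(C)=m_Te^{\Lambda_T}$ with $\Lambda_T\in\operatorname{span}\{C,\dots,C^{s-1}\}$. These matrices commute. Apply (10) at horizon $T+U$ to $Q=P_TP_U$:

$$\frac{m_Tm_U}{m_{T+U}}\left\|e^{\Lambda_T+\Lambda_U-\Lambda_{T+U}}\right\|\le\kappa_1 .$$

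By Step 2, the scalar factor is bounded below. The logarithm is a polynomial map on unipotent matrices, so $\|\Lambda_T+\Lambda_U-\Lambda_{T+U}\|\le\kappa_3$ for all $T,U$.

It follows that $\|\Lambda_{UT}-U\Lambda_T\|\le U\kappa_3$. Exchanging $T$ and $U$ gives

$$\|\Lambda_T/T-\Lambda_U/U\|\le\kappa_3(1/T+1/U).$$

Hence $\Lambda_T/T$ has a limit $\Lambda$, and $\|\Lambda_T-T\Lambda\|\le\kappa_3$. Since $E_T=m_T^{-1}e^{-\Lambda_T}H_T$, (9) follows.

Theorem 1 and Remark 1 give $\operatorname{err}^{(\ell)}_T\asymp\|e_\ell^\top E_T\|$ and $\operatorname{err}_T\asymp\|E_T\|$. The row $e_\ell^\top e^{-T\Lambda}$ has $\ell$-th entry one and is a polynomial in $T$ of some degree $d_\ell\le s-\ell$. The stated estimates follow. ∎

Algorithm 1 implements (8). Only its last line uses the record.

> **Algorithm 1.** Consensus prediction at horizon $T$
>
> **Input:** $f,\epsilon,\alpha,\beta,\eta$ and the record of agent $i$.
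>
> 1. Set $\Theta_0=I$.
> 2. For $k=0,\dots,T-1$, compute $u^\top=\lim_{\zeta\to\infty}f^\top M(\lambda(\zeta))^k\Theta_k(\zeta)^{-1}$, and set $v_k=u/\|u\|$ and $\Theta_{k+1}=B_k\Theta_k$.
> 3. Form $F_T$, and solve $F_T(\lambda)=\sum_{k=0}^TG_kM(\lambda)^k$ for constant matrices $G_k$.
> 4. Return $\widehat X_i=F_T(0)^{-1}\sum_kG_kX_i(k)$.

**Remark 2.** On undirected graphs, $\rho^{1/s}$ is strictly smaller than the bound of Dai et al. (2022) for optimally tuned constant gains. For $s=2$ it is also smaller than the one-tap optimum of Dai et al. (2023), which has $2\beta/\alpha-1$ in place of $\beta/\alpha$. Those rates concern the states and use bounded memory, whereas Algorithm 1 produces an estimate from the whole record.

Like MDCP, the next predictor is given no spectral bounds. Let $K$ be the closure of $\mathcal S$. For $s\ge3$, Lemma 5 gives $0\notin K$. Let $g_K>0$ be the value at $0$ of the Green function of the complement of $K$ with pole at infinity. If $K=[\alpha,\beta]$, then $e^{-g_K}$ is the number $\rho$ in (3) for $\eta=1$.

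**Theorem 3** *(Prediction from stability alone).* *Consider the MAS (1) under Assumptions 1 and 2, with $\mathcal S\neq\emptyset$.*

*(a) If $s\ge3$, then*

$$\lim_{T\to\infty}\operatorname{err}_T(\mathcal N_*)^{1/T}=e^{-g_K/s}<1.$$

*This rate is attained by linear predictors that depend only on $f$, $\epsilon$ and $T$.*

*(b) If $s\le2$, then $\operatorname{err}_T(\mathcal N_*)\ge(2T+2)^{-1/2}$.*

*Proof:* Part (a) uses two classical facts (Ransford, 1995, Sections 4.4 and 5.5), which also underlie convergence estimates for matrix iterations (Driscoll et al., 1998). First, Green functions are symmetric in their two arguments. Second, let $\Sigma\subset\mathbb C$ be compact and nonpolar, with connected complement $\Omega\ni1$ in the Riemann sphere. Put

$$\mu_d=\min\{\max_\Sigma|P|:\deg P\le d,\ P(1)=1\}.$$

Then Bernstein's lemma gives

$$\mu_d\ge e^{-d\,g_\Omega(1,\infty)},\qquad\mu_d^{1/d}\to e^{-g_\Omega(1,\infty)}. \tag{12}$$

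Step 1: *Compute the Green function.* Let $\chi(z)=-(z-1)^s/b(z)$ and $\Sigma=\chi^{-1}(K)$. By (2), $\Sigma$ is the union of the spectra of $M(\lambda)$, $\lambda\in K$. It is compact and contains an arc, so it is nonpolar.

Let $\Omega_K$ be the complement of $K$ in the sphere. The rational map $\chi$ is open and proper, so it sends each component of $\Omega=\chi^{-1}(\Omega_K)$ onto $\Omega_K$. Each component therefore contains $1$, the only zero of $\chi$. Hence $\Omega$ is connected.

The function $\frac1sg_{\Omega_K}(\chi(z),0)$ is harmonic on $\Omega\setminus\{1\}$ and tends to zero at the boundary. Near $1$ it equals $-\ln|z-1|+O(1)$. So it is $g_\Omega(z,1)$. Since $\chi(\infty)=\infty$, symmetry yields

$$g_\Omega(1,\infty)=g_K/s. \tag{13}$$

Step 2: *Prove the upper bound.* Fix $\theta>e^{-g_K/s}$. By (12) and (13), there are $d\ge1$ and $P$ with $\deg P\le d$, $P(1)=1$ and $\max_\Sigma|P|<\theta^d$. Since $\Sigma$ is invariant under conjugation, $P$ may be taken real.

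The matrices $\theta^{-d}P(M(\lambda))$, $\lambda\in K$, form a compact family of Schur matrices. Their powers are therefore uniformly bounded. With $m=\lfloor T/d\rfloor$, take

$$\widehat X_i=P(A)^{-m}[P(M(\mathcal L))^mX(0)]_i .$$

This is a linear function of the record, with error $P(A)^{-m}[P(M(\mathcal L))^m\delta]_i$. Since $P(A)$ is unipotent and $\mathcal L$ is symmetric, the error is $O(T^{s-1}\theta^T)$ uniformly on $\mathcal N_*$. Letting $\theta$ decrease slowly to $e^{-g_K/s}$ as $T$ grows gives the upper bound.

Step 3: *Prove the lower bound.* Let $T\ge1$, and let $a$ be the length of the shortest component of $K$. Choose $\lambda_1>\dots>\lambda_{n-1}$ in $\mathcal S$, with $n=O(T^2)$, so that every point of $K$ is within $a/(4T^2)$ of a chosen point in its component.

Markov's inequality states that $|p'|\le(2T^2/a)\max_K|p|$ on $K$ for real polynomials $p$ of degree at most $T$. Applied to $p=\varphi x$ for unit vectors $x$, it gives

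$$\max_K\|\varphi\|\le2\max_j\|\varphi(\lambda_j)\|,\qquad\varphi\in V_T. \tag{14}$$

Use the graph of Lemma 4, which lies in $\mathcal N_*$. Give $V_T$ the inner product

$$\langle\varphi,\psi\rangle=\sum_j\frac{\varphi(\lambda_j)\psi(\lambda_j)^\top}{j(j+1)} .$$

Let $\psi$ have the least norm $\nu$ subject to $\psi(0)=e_1^\top$. It is orthogonal to every $\varphi$ with $\varphi(0)=0$. So there is $\bar X\in\mathbb R^s$ with $\langle\varphi,\psi\rangle/\nu=\varphi(0)\bar X$ for all $\varphi\in V_T$. Put

$$\xi_j=-\frac{\psi(\lambda_j)^\top}{\nu\,j(j+1)} .$$

By (7), the resulting state is silent and has $\|\delta\|=1$. Taking $\varphi=\psi$ gives $e_1^\top\bar X=\nu$. Hence $\operatorname{err}_T(\mathcal N_*)\ge\nu$.

By (4), $\psi=e_1^\top P(M)$ with $\deg P\le T+s-1$, and $P(1)=\psi(0)e_1=1$. For $z\in\Sigma$, multiplying $\psi(\chi(z))$ by the eigenvector given after (2) yields $P(z)$. These eigenvectors are bounded on $\Sigma$, so (14) gives $\max_\Sigma|P|=O(n\nu)$. By (12) and (13), $\nu$ is at least a positive constant times $T^{-2}e^{-Tg_K/s}$. This proves (a).

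Step 4: *Treat $s\le2$.* By Lemma 5, a path on $n=2T+2$ agents with small equal weights lies in $\mathcal N_*$. Start its first $T+1$ agents at $0$ and the others at $2e_1/\sqrt n$. Then $\bar X=e_1/\sqrt n$ and $\|\delta\|=1$. Information travels one edge per step, so this state is silent for the first agent. ∎

**Corollary 1.** *Fix $f$ and $\epsilon$ with $\mathcal S\ne\emptyset$, and replace Assumption 2 by $\|X_j(0)\|\le R$ for all $j$. If $s\ge3$, then on every graph in $\mathcal N_*$ each agent can predict $\bar X$, $\wp_c(T)$ and $\wp_i(T)$ within $\sigma$ at a horizon*

$$T=\left(\frac s{g_K}+o(1)\right)\ln\frac{R\sqrt n}\sigma,\qquad\text{as }R\sqrt n/\sigma\to\infty.$$

*If $s\le2$ and $n$ is even, predicting $\bar X$ with error below $R/2$ on all of $\mathcal N_*$ requires $T\ge n/2$.*

*Proof:* For the first claim, use Theorem 3(a) with $\|\delta\|\le R\sqrt n$ and $\|A^T\|=O(T^{s-1})$. For the second, rescale the state of Step 4. ∎

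So the present disagreement is as easy to estimate as the consensus vector. The future disagreement is not.

**Theorem 4** *(Future disagreement needs linear time).* *Let $s\ge1$, $\mathcal S\ne\emptyset$, $n\ge3$ and $T\le s(n-3)$. There are a graph in $\mathcal N_*$ with $n$ agents and a time $k>T$ such that every predictor of $\wp_1(k)$ at horizon $T$ errs by more than $1/3$ for some initial state satisfying Assumption 2.*

*Proof:* Let $\lambda^*=\sup\mathcal S$. Since $\mathcal S$ is open, $M(\lambda^*)$ is not Schur. Hence $\|M(\lambda^*)^k\|\ge1$ for all $k$.

Fix $\lambda_3>\dots>\lambda_{n-1}$ in $\mathcal S$; there are none if $n=3$. The $n-2$ matrices $A,M(\lambda_3),\dots,M(\lambda_{n-1})$ are each observable from $e_1^\top$ and have disjoint spectra. Their direct sum is therefore observable. So in (7), the vectors $\bar X,\xi_3,\dots,\xi_{n-1}$ can produce any values of the first $s(n-2)\ge T+s$ samples of $x_1^{(1)}$.

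Take $\lambda_1>\lambda_2$ in $\mathcal S$ close to $\lambda^*$, and put $\xi_1=-\xi_2=\xi$ with $\|\xi\|=1$. These two modes contribute $O(\lambda^*-\lambda_2)$ to those samples. The state can thus be made silent with $\bar X,\xi_3,\dots,\xi_{n-1}$ of size $O(\lambda^*-\lambda_2)$, uniformly in $\lambda_1$ and $\xi$.

Given $\tau>0$, make three choices in order.

1. Choose $\lambda_2$ so close to $\lambda^*$ that, for all such $\lambda_1$ and $\xi$, one has $\|\delta\|\le\sqrt8+\tau$ and $\sup_k\|\sum_{j\ge3}M(\lambda_j)^k\xi_j\|\le\tau$.
2. Choose $k>T$ with $\|M(\lambda_2)^k\|\le\tau$.
3. By continuity, choose $\lambda_1\in\mathcal S$ above $\lambda_2$ and a unit vector $\xi$ with $\|M(\lambda_1)^k\xi\|\ge1-\tau$.

Then (7) gives

$$\frac{\|\wp_1(k)\|}{\|\delta\|}\ge\frac{1-3\tau}{\sqrt8+\tau},$$

which exceeds $1/3$ for small $\tau$. Rescale to $\|\delta\|=1$ and apply Remark 1. ∎

**Remark 3.** The lower bounds are worst-case statements. Apart from the path, they use dense weighted graphs, and the graph of Theorem 4 is close to the stability boundary. Theorem 3(a) does not extend to all stable digraphs: on a directed path, the last agent learns nothing about the leader before step $n-1$.

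## 4 Numerical example

The values below are computed directly from the formulas. Take the parameters of Hu et al. (2023): $s=4$, $\epsilon=0.1$ and $f=[1.2,\,1.2,\,3.4,\,0.4]^\top$. Substitute $z=(1+p)/(1-p)$ in (2) and multiply by $(1-p)^4/\lambda$. This gives

$$(16/\lambda-1.8628)p^4+0.5472p^3+1.2952p^2+0.0192p+0.0012 .$$

By the Hurwitz test, this quartic is stable exactly when its leading coefficient lies in $(0,35.9385)$. Hence

$$\mathcal S=\left(\frac{16}{37.8013},\frac{16}{1.8628}\right)\approx(0.4233,\,8.5892),\qquad\rho\approx0.6367,\qquad\rho^{1/4}\approx0.8933 .$$

Run Algorithm 1 with $\eta=1$ and the endpoints of $\mathcal S$. Its error bound then holds on every undirected network that these gains bring to consensus, whatever its size. Asymptotically the bound gains one decimal digit every $20.4$ steps, and no predictor does better on this class. The protocol itself has no uniform rate there, because its spectral radius tends to one at the ends of $\mathcal S$.

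For $n=1000$, MDCP can use about $8000$ samples. By Theorem 4, a horizon of $3988$ steps is still too short, in the worst case, to predict the future disagreement within $\|\delta\|/3$.

## 5 Conclusion

On undirected networks with a spectral bound, and on balanced digraphs with a norm bound, each step multiplies the volume of the worst-case error ellipsoid by the same factor $\rho$. The gains affect the shape of this ellipsoid but not the optimal rate $\rho^{1/s}$. For undirected networks of order at least three, stability alone allows approximate consensus prediction in logarithmic time, while the future disagreement still needs linear time in the worst case. Noisy samples and unbalanced digraphs are not treated here.
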